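\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator*{\sLimsup}{s-Limsup}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\bd}{bd}

\begin{document}
\title{Exceptional sets in representation formulas for maximal monotone operators of type (D), and a subdifferential domain without arcs of finite turn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known formulas recover the value $Ax$ of a maximal monotone operator of type (D), and its support function, from the values at points $y\ne x$ near $x$. We ask which sets of such points may be ignored. In every Banach space, if the domain of $A$ is not a singleton, one may ignore any set which, for some $p>1$, contains no arc whose tangent has finite $p$-variation. The exponent cannot be lowered to $p=1$ in any space containing $\ell^1$. Indeed, we construct a lower semicontinuous convex function on $\ell^1$ whose subdifferential has a dense domain that meets every arc of finite turn in a set of length zero. The construction also works in a space whose dual is locally uniformly convex.
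\end{abstract}

\section{Introduction}

The value of a maximal monotone operator at a point can often be rebuilt from its values at other points nearby. The model is the description of the subdifferential of a convex function on $\mathbb R^n$ by limits of gradients \cite[Theorem 25.6]{Ro}. That description ignores all points of nondifferentiability, and one may ask how much can be ignored in general.

When the domain has an interior point, Borwein and Yao \cite{BY} showed that any dense subset of the interior suffices, provided that weak$^*$ limits and closed convex hulls are used. Domains with empty interior were treated by Hantoute and Nguyen \cite{HN} in Hilbert spaces, and by Nguyen and Khanh \cite{NK} in uniformly convex spaces with uniformly convex duals. In 2024, Tran, Nguyen and Hien \cite{TNH} passed to operators of type (D). For $X^*$ strictly convex with the w$^*$-Kadec-Klee property they obtained
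\begin{equation}\label{old1}
Ax=\co\Big\{\sLimsup_{y\to x,\ y\ne x}Ay\Big\}+N_{\overline{D(A)}}(x),
\end{equation}
and under further geometric assumptions
\begin{equation}\label{old2}
\sigma_{Ax}(v)=\liminf_{t\downarrow0,\ w\to v}\langle A^\circ(x+tw),w\rangle .
\end{equation}
In these results for general domains, only the point $x$ is left out.

A set which contains the whole domain cannot be left out, so it matters which curves a domain must contain. In a Hilbert space, Minty's theorem \cite{Mi} makes the domain a Lipschitz image of the space. Barbu \cite[Chapter V]{Ba} joined any two of its points by a $W^{2,2}$ curve which lies in the domain at almost every time. In a related direction, Albano and Cannarsa \cite{AC} found Lipschitz arcs in the singular sets of semiconcave functions. Zaj\'{\i}\v{c}ek \cite{Za2} showed that in the plane these arcs can be taken of finite turn, that is, with a tangent of bounded variation. For general Banach spaces, the closest published results that we know are the topological connectedness theorems of De Bernardi and Vesel\'y \cite{DV} and De Bernardi \cite{DB} on support points and subdifferentials.

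In this paper we measure an arc by the $p$-variation of its tangent and find the critical exponent. In every Banach space, any two points in the domain of an operator of type (D) are joined within the domain by an arc whose tangent has finite $p$-variation for all $p>1$. Consequently, if the domain is not a singleton, \eqref{old1} and \eqref{old2} hold with the nearby points taken outside any set which contains no such arc. Our main example shows that both conclusions fail at $p=1$. It exists in every separable space which has the Radon-Nikod\'ym property and has $c_0$ as a quotient. This covers $\ell^1$, and also a space satisfying the assumptions under which \eqref{old1} was obtained. All these spaces are nonreflexive, and we do not treat $p=1$ in reflexive spaces.

Section \ref{s2} collects notation and the known results that we use. In Section \ref{s3} we construct the arcs and prove the formulas with an exceptional set (Theorem \ref{pos}). Section \ref{s4} contains the example (Theorem \ref{neg}) and its consequences.

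\section{Preliminaries}\label{s2}

Let $X$ be a real Banach space. We write $D(A)$, $R(A)$ and $Gr(A)$ for the domain, range and graph of $A:X\rightrightarrows X^*$. The convex hull and the norm boundary are denoted by $\co$ and $\bd$.

Let $A$ be maximal monotone, $x\in D(A)$ and $v\in X\setminus\{0\}$. Put
\begin{align*}
\sigma_{Ax}(v)&:=\sup\{\langle x^*,v\rangle: x^*\in Ax\},\\
A(x;v)&:=\{x^*\in Ax:\langle x^*,v\rangle=\sigma_{Ax}(v)\},\\
N_{\overline{D(A)}}(x)&:=\{x^*\in X^*:\langle x^*,y-x\rangle\le0\ \text{ for all }y\in D(A)\}.
\end{align*}
The set $Ax$ is convex and weak$^*$ closed, and $Ax+N_{\overline{D(A)}}(x)=Ax$. By $A^\circ x$ we mean any fixed element of least norm in $Ax$. Maximality also gives the following closedness property: if $y_n\to y$ and $y_n^*\in Ay_n$ is a bounded sequence, then all weak$^*$ cluster points of $(y_n^*)$ belong to $Ay$. For $E\subset X$, the set
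$$\sLimsup_{y\to x,\ y\notin E\cup\{x\}}Ay$$
consists of the norm limits of sequences $y_n^*\in Ay_n$ with $y_n\to x$ and $y_n\notin E\cup\{x\}$. It is a norm closed subset of $Ax$.

\begin{definition}[\cite{Go}]\rm
A maximal monotone operator $A$ is of \emph{type (D)} if every $(x^{**},x^*)\in X^{**}\times X^*$ with $\langle x^*-y^*,x^{**}-y\rangle\ge0$ for all $(y,y^*)\in Gr(A)$ is the weak$^*\times$norm limit of a bounded net in $Gr(A)$.
\end{definition}

\begin{theorem}\label{known}
Let $A$ be maximal monotone of type (D).
\begin{itemize}
\item[(a)] For all $(z,z^*)\in X\times X^*$ and $\varepsilon>0$ there is $(y,y^*)\in Gr(A)$ with
$$\tfrac12\|y-z\|^2+\tfrac12\|y^*-z^*\|^2+\langle y^*-z^*,y-z\rangle\le\varepsilon .$$
\item[(b)] If $\psi$ is proper, convex and lower semicontinuous, then $\partial\psi$ is maximal monotone of type (D). If $\psi$ is finite and continuous, so is $A+\partial\psi$.
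\item[(c)] The norm closure of $R(A)$ is convex.
\end{itemize}
\end{theorem}

Property (a), called quasidensity, characterizes type (D) among maximal monotone operators \cite{MS,Si}. For (b) see \cite[Theorems 2.2, 2.14 and 4.1]{Si}, and for (c) see \cite{Go} or \cite[Section 3]{Ph2}.

Type (D) is preserved by translating the graph and by multiplying either variable by a positive number. It is also preserved by adding a skew operator of the form
\begin{equation}\label{skew}
Sz=\langle a^*,z\rangle b^*-\langle b^*,z\rangle a^*,\qquad a^*,b^*\in X^* .
\end{equation}
Indeed, \eqref{skew} defines $S$ on $X^{**}$. The linear bijection $(z,z^*)\mapsto(z,z^*+Sz)$ of $X^{**}\times X^*$ and its inverse preserve the pairing, the subspace $X\times X^*$, boundedness, and weak$^*\times$norm convergence.

For $1\le p<\infty$, the \emph{$p$-variation} of $\pi:[a,b]\to X$ is the seminorm
$$V_p(\pi):=\sup_{a\le t_0<\dots<t_n\le b}\Big(\sum_{i=1}^n\|\pi(t_i)-\pi(t_{i-1})\|^p\Big)^{1/p}.$$
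If it is finite, then $\pi$ has one-sided limits and is Riemann integrable.

\begin{definition}\label{arc}\rm
An \emph{arc of finite $p$-turn} is a map
\begin{equation}\label{curve}
u(t)=u(a)+\int_a^t\pi(s)\,ds,\qquad a\le t\le b,
\end{equation}
where $a<b$, $V_p(\pi)<\infty$, and $\phi\circ\pi\equiv1$ for some $\phi\in X^*$. For $p=1$ we speak of an \emph{arc of finite turn}.
\end{definition}

The condition on $\phi$ makes $u$ bi-Lipschitz, and we identify $u$ with its image. Subarcs, translates and dilates of an arc of finite $p$-turn have finite $p$-turn.

Finally, $X$ has the \emph{Radon-Nikod\'ym property} if and only if every $\pi:[a,b]\to X$ with $V_1(\pi)<\infty$ is differentiable almost everywhere. Separable dual spaces have this property. Both facts can be found in \cite{DU}.

\section{Representation formulas with an exceptional set for operators of type (D)}\label{s3}

Throughout this section $A$ is a maximal monotone operator of type (D) on an arbitrary Banach space $X$. We build arcs in $D(A)$ as limits of polygons, and then use them to move the nearby points out of an exceptional set.

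Fix $\phi\in X^*$ with $\|\phi\|=1$. An \emph{edge} is an ordered pair of points $(y_0,y_0^*),(y_1,y_1^*)\in Gr(A)$ with $\tau:=\phi(y_1-y_0)>0$. Its \emph{slope} and \emph{weight} are
$$q:=\tau^{-1}(y_1-y_0),\qquad \kappa:=\langle y_1^*-y_0^*,q\rangle\ge0 .$$
The first lemma splits an edge so that the bound on the weight is halved.

\begin{lemma}\label{split}
Consider an edge of weight $\kappa<K$, and let $\delta>0$. There are $(z,z^*)\in Gr(A)$ and $\kappa'<K/2$ such that $s:=\phi(z-y_0)$ lies in $[0,\tau]$ and
\begin{itemize}
\item[(i)] $\|z-y_0-sq\|\le \frac K\delta\min\{s,\tau-s\}$;
\item[(ii)] $\langle z^*-y_0^*,z-y_0\rangle\le\kappa's$ and $\langle y_1^*-z^*,y_1-z\rangle\le\kappa'(\tau-s)$;
\item[(iii)] the distance from $z^*$ to the segment $[y_0^*,y_1^*]$ is at most
$$K+\frac K{2\delta}\|y_1^*-y_0^*\|+\delta(2+\|q\|).$$
\end{itemize}
\end{lemma}

\begin{proof}
If $\kappa=0$, take $(z,z^*)=(y_0,y_0^*)$ and $\kappa'=0$. Let $\kappa>0$. After a translation, $y_0=0$, $y_0^*=0$ and $y_1=\tau q$. Define
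$$Py:=y-\phi(y)q,\qquad \psi(y):=\delta\|Py\|,\qquad Sy:=\tau^{-1}\big(\langle y_1^*,y\rangle\phi-\phi(y)y_1^*\big).$$
By Section \ref{s2}, $B:=A+S+\partial\psi$ is maximal monotone of type (D). The function $\psi$ attains its minimum at $0$ and at $y_1$, and $y_1^*+Sy_1=\kappa\phi$. Hence $0\in B0$ and $\kappa\phi\in By_1$. Theorem \ref{known}(c) shows that $\frac\kappa2\phi\in\overline{R(B)}$.

Choose $\varepsilon>0$ so small that
$$\varepsilon\le\frac\delta2,\qquad \varepsilon\|q\|<\frac\kappa2,\qquad \kappa':=\frac\kappa2+\varepsilon\|q\|<\frac K2 .$$
There are $(z,z^*)\in Gr(A)$, $\xi\in\partial\psi(z)$ and $w^*\in X^*$ with $\|w^*\|\le\varepsilon$ such that
\begin{equation}\label{e1}
z^*+Sz+\xi=\tfrac\kappa2\phi+w^* .
\end{equation}
Subtracting $y_1^*+Sy_1=\kappa\phi$ gives
\begin{equation}\label{e2}
z^*-y_1^*+S(z-y_1)+\xi=-\tfrac\kappa2\phi+w^* .
\end{equation}
Put $s:=\phi(z)$ and $r:=\|Pz\|$, so that
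$$\|z\|\le|s|\,\|q\|+r,\qquad \|z-y_1\|\le|\tau-s|\,\|q\|+r .$$
Since $\psi$ is a seminorm which vanishes at $q$, we have $\langle\xi,z\rangle=\delta r$, $\langle\xi,q\rangle=0$ and $\|\xi\|\le\delta(1+\|q\|)$. We pair \eqref{e1} with $z$ and \eqref{e2} with $z-y_1$. As $S$ is skew and $A$ is monotone,
\begin{align*}
0\le\langle z^*,z\rangle&\le\tfrac\kappa2 s+\varepsilon\|q\|\,|s|-\tfrac\delta2r,\\
0\le\langle z^*-y_1^*,z-y_1\rangle&\le\tfrac\kappa2(\tau-s)+\varepsilon\|q\|\,|\tau-s|-\tfrac\delta2r .
\end{align*}
Because $\varepsilon\|q\|<\kappa/2$, these inequalities force $0\le s\le\tau$. They then give (ii), as well as $\frac\delta2r\le\kappa'\min\{s,\tau-s\}$, which implies (i).

Finally, $\langle y_1^*,z\rangle=s\kappa+\langle y_1^*,Pz\rangle$, so \eqref{e1} can be written as
$$z^*-\frac s\tau y_1^*=\Big(\frac12-\frac s\tau\Big)\kappa\phi-\frac{\langle y_1^*,Pz\rangle}{\tau}\phi-\xi+w^* .$$
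By (i), $r/\tau\le K/(2\delta)$, and (iii) follows.
\end{proof}

\begin{proposition}\label{join}
There is an absolute constant $C$ with the following property. If $(x_0,x_0^*),(x_1,x_1^*)\in Gr(A)$ and $x_0\ne x_1$, then there is an arc $u:[0,1]\to D(A)$ from $x_0$ to $x_1$ which has finite $p$-turn for every $p>1$, and such that each set $A(u(t))$ contains a point $u^*$ with
$$\|u^*-x_0^*\|\le C\|x_1^*-x_0^*\|.$$
\end{proposition}

\begin{proof}
Let $(y_0,y_0^*),(y_1,y_1^*),(y,y^*)\in Gr(A)$ and $\theta\in[0,1]$. For the point $(y_\theta,y_\theta^*):=(1-\theta)(y_0,y_0^*)+\theta(y_1,y_1^*)$ we have
\begin{equation}\label{mix}
\begin{split}
\langle y_\theta^*-y^*,y_\theta-y\rangle
&=(1-\theta)\langle y_0^*-y^*,y_0-y\rangle+\theta\langle y_1^*-y^*,y_1-y\rangle\\
&\qquad-\theta(1-\theta)\langle y_1^*-y_0^*,y_1-y_0\rangle\\
&\ge-\langle y_1^*-y_0^*,y_1-y_0\rangle .
\end{split}
\end{equation}
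If $x_0^*=x_1^*$, then \eqref{mix} and maximality show that the segment $[x_0,x_1]$ is the required arc. Otherwise we translate and rescale so that $x_0=0$, $x_0^*=0$ and $\|x_1\|=\|x_1^*\|=1$. Choose $\phi$ with $\|\phi\|=\phi(x_1)=1$. For $k\ge0$ put
$$K_k:=2^{1-k},\qquad\delta_k:=(k+1)^{-2},\qquad\alpha_k:=K_k/\delta_k ,$$
and note that $\sum_k\alpha_k=24$.

\emph{Step 1: the polygons.} We construct a partition of $[0,1]$ into at most $2^k$ intervals and a continuous map $u_k:[0,1]\to X$, affine on each of them, with $u_k(0)=0$, $u_k(1)=x_1$ and $\phi(u_k(t))=t$. Each interval $[a,b]$ of the partition will carry an edge with $y_0=u_k(a)$, $y_1=u_k(b)$ and weight less than $K_k$. Adjacent edges need not have the same dual component at their common vertex.

For $k=0$ the two given points form an edge of weight at most $1<K_0$. Given stage $k$, apply Lemma \ref{split} to each edge with $K=K_k$ and $\delta=\delta_k$. Split its interval at $a+s$, and insert $(z,z^*)$ between its endpoints. If $s=0$ or $s=\tau$, then $z=y_0$ or $z=y_1$ by (i), and we omit the piece of length zero. This defines $u_{k+1}$. By (ii), the new weights are less than $K_{k+1}$.

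\emph{Step 2: the limit arc.} Let $\pi_k$ be the right derivative of $u_k$, with the left derivative used at $t=1$. By (i),
$$\sup_t\|\pi_{k+1}(t)-\pi_k(t)\|\le\alpha_k .$$
Thus all slopes have norm at most $25$, and $\pi_k$ converges uniformly to a map $\pi$ with $\phi\circ\pi\equiv1$. The difference $\pi_{k+1}-\pi_k$ is a step function with at most $2^{k+1}$ steps. Since $\pi_0$ is constant,
$$V_p(\pi)\le\sum_{k\ge0}2\alpha_k\,2^{(k+1)/p}=4\sum_{k\ge0}(k+1)^2\,2^{-k+(k+1)/p}<\infty$$
for every $p>1$. Therefore $u(t):=\int_0^t\pi=\lim_ku_k(t)$ is an arc of finite $p$-turn from $0$ to $x_1$.

\emph{Step 3: the values along the arc.} Let $M_k$ be the largest norm of a dual component at stage $k$. Then $M_0=1$, and (iii) gives
$$M_{k+1}\le(1+\alpha_k)M_k+K_k+27\delta_k .$$
Hence $M_k\le C:=50e^{24}$ for all $k$. Fix $t\in[0,1]$. We apply \eqref{mix} to an edge of stage $k$ whose interval contains $t$. As $\tau\kappa<K_k$, we obtain $u_k^*$ with $\|u_k^*\|\le C$ and
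$$\langle u_k^*-y^*,u_k(t)-y\rangle\ge-K_k\qquad\text{for all }(y,y^*)\in Gr(A).$$
A weak$^*$ cluster point $u^*$ of $(u_k^*)$ satisfies $\|u^*\|\le C$ and $\langle u^*-y^*,u(t)-y\rangle\ge0$ on $Gr(A)$. By maximality, $u^*\in A(u(t))$.
\end{proof}

We now approach the faces of $Ax$ from outside an exceptional set.

\begin{proposition}\label{face}
Suppose that $E\subset X$ contains no arc which has finite $p$-turn for all $p>1$. Let $x\in D(A)$, $v\ne0$ and $x^*\in A(x;v)$. Then there are $t_n\downarrow0$, $w_n\to v$ and $x_n^*\to x^*$ such that
$$x+t_nw_n\notin E\cup\{x\},\qquad x_n^*\in A(x+t_nw_n).$$
In particular,
\begin{equation}\label{faceE}
A(x;v)\subset\sLimsup_{y\to x,\ y\notin E\cup\{x\}}Ay .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $x=0$ and $x^*=0$, so that $\sigma_{A0}(v)=0$. Put $t_n:=1/n$. Apply Theorem \ref{known}(a) to the operator $w\mapsto A(t_nw)$ at the point $(v,0)$, with $\varepsilon=t_n$. This gives $v_n\in X$ and $y_n^*\in A(t_nv_n)$. Since $\langle y_n^*,v_n\rangle\ge0$ by monotonicity, they satisfy
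\begin{equation}\label{qd}
\tfrac12\|v_n-v\|^2+\tfrac12\|y_n^*\|^2\le\langle y_n^*,v\rangle+t_n .
\end{equation}
Thus $(y_n^*)$ and $(v_n)$ are bounded, and $t_nv_n\to0$. All weak$^*$ cluster points of $(y_n^*)$ lie in $A0$, whence $\limsup_n\langle y_n^*,v\rangle\le0$. Now \eqref{qd} yields $v_n\to v$ and $y_n^*\to0$.

For large $n$ we have $v_n\ne0$, and Proposition \ref{join} applies to $(0,0)$ and $(t_nv_n,y_n^*)$. No subarc of the resulting arc lies in $E$. Hence the arc has a point $t_nw_n\notin E\cup\{0\}$ with $\|w_n-v_n\|\le1/n$. At this point there is $x_n^*\in A(t_nw_n)$ with $\|x_n^*\|\le C\|y_n^*\|\to0$.
\end{proof}

The passage from the faces to the two formulas follows the proofs of \cite[Theorems 3.1 and 4.1]{TNH}.

\begin{theorem}\label{pos}
Let $X$ be a Banach space and let $A:X\rightrightarrows X^*$ be maximal monotone of type (D), with $D(A)$ not a singleton. Suppose that $E\subset X$ contains no arc which has finite $p$-turn for all $p>1$. This holds in particular if, for one $p>1$, it contains no arc of finite $p$-turn. Then for $x\in D(A)$ and $v\in X\setminus\{0\}$,
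\begin{align}
Ax&=\co\Big\{\sLimsup_{y\to x,\ y\notin E\cup\{x\}}Ay\Big\}+N_{\overline{D(A)}}(x),\label{new1}\\
\sigma_{Ax}(v)&=\liminf_{\substack{t\downarrow0,\ w\to v\\ x+tw\in D(A)\setminus E}}\langle A^\circ(x+tw),w\rangle,\label{new2}
\end{align}
with the convention $\inf\varnothing=+\infty$.
\end{theorem}

\begin{proof}
Let $L$ be the set in braces in \eqref{new1}. Since $L\subset Ax$, the right side of \eqref{new1} is contained in $Ax$. By Phelps' theorem \cite[Theorem 1]{Ph1}, the weak$^*$ support points of a weak$^*$ closed convex set are norm dense in its boundary. These points form the union of the faces $A(x;v)$. As $L$ is closed, \eqref{faceE} gives $\bd Ax\subset L$.

For $y\in D(A)\setminus\{x\}$, monotonicity gives $\sigma_{Ax}(y-x)<\infty$. So $Ax\ne X^*$, and there is $x_0^*\in\bd Ax$. Let $x^*$ be an interior point of $Ax$, and consider the ray from $x_0^*$ through $x^*$. If the ray leaves $Ax$, then $x^*\in\co(\bd Ax)$. If it does not, monotonicity gives $x^*-x_0^*\in N_{\overline{D(A)}}(x)$. This proves \eqref{new1}.

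Let $\Lambda(v)$ denote the right side of \eqref{new2}. The function $\Lambda$ is lower semicontinuous. For $x^*\in Ax$ we have $\langle A^\circ(x+tw),w\rangle\ge\langle x^*,w\rangle$, so $\Lambda\ge\sigma_{Ax}$.

Suppose that $A(x;v)\ne\varnothing$, and take $t_n,w_n,x_n^*$ from Proposition \ref{face}. The sequence $A^\circ(x+t_nw_n)$ is bounded because $(x_n^*)$ is, and its weak$^*$ cluster points lie in $Ax$. Hence $\Lambda(v)\le\sigma_{Ax}(v)$.

For any $v\ne0$ with $\sigma_{Ax}(v)<\infty$, the Br{\o}ndsted-Rockafellar theorem \cite{BR} provides $v_n\to v$ with $\sigma_{Ax}(v_n)\to\sigma_{Ax}(v)$ and $A(x;v_n)=\partial\sigma_{Ax}(v_n)\ne\varnothing$. Therefore $\Lambda(v)\le\liminf_n\Lambda(v_n)\le\sigma_{Ax}(v)$.
\end{proof}

\begin{remark}\rm
If $D(A)=\{x\}$, there are no nearby values, so this case must be excluded from \eqref{new1} even when $E=\varnothing$. The assumption on $E$ holds for every set without nondegenerate rectifiable arcs, and in particular for every totally disconnected set. \hfill$\Diamond$
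\end{remark}

\section{A subdifferential whose domain contains no arc of finite turn}\label{s4}

In this section we examine the exponent $p=1$. We first note that, in every Banach space, the absence of arcs of finite turn in $E$ is necessary for \eqref{faceE} to hold for all subdifferentials. We then show that in general it is not sufficient for any of \eqref{faceE}, \eqref{new1} and \eqref{new2}.

The first observation uses the control functions of Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ}. Convex functions which are singular along a prescribed delta-convex surface go back to \cite{Za1}.

\begin{proposition}\label{nec}
If $E\subset X$ contains an arc of finite turn, then \eqref{faceE} fails for the subdifferential of some Lipschitz convex function and some $x$ and $v\ne0$.
\end{proposition}

\begin{proof}
Let $u,\pi,\phi$ describe the arc, as in Definition \ref{arc}. Shift the parameter so that $\phi(u(t))=t$. Extend $\pi$ to $\mathbb R$ by its values at the endpoints, and extend $u$ by \eqref{curve}. Let $G(t)$ be the variation of $\pi$ on $(-\infty,t]$, and put $g(t):=\int_a^tG$. For $\|\xi\|\le1$ the function $G-\xi\circ\pi$ is nondecreasing, so $g-\xi\circ u$ is convex. Hence
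$$f(y):=\|y-u(\phi(y))\|+g(\phi(y))=\sup_{\|\xi\|\le1}\big[\langle\xi,y\rangle+(g-\xi\circ u)(\phi(y))\big]$$
is convex and Lipschitz.

Let $t_0\in(a,b)$ be a point of continuity of $G$. Put $x:=u(t_0)$, $v:=\pi(t_0)$ and $x^*:=G(t_0)\phi$. We have $f\ge g\circ\phi$ and $f\circ u=g$. Thus $x^*\in\partial f(x)$, and the directional derivative of $f$ at $x$ along $v$ equals $G(t_0)=\langle x^*,v\rangle$. So $x^*$ belongs to the face of $\partial f(x)$ in the direction $v$.

If $y\notin E$ is close to $x$, then $h:=y-u(\phi(y))\ne0$, $\phi(h)=0$ and $f(y-h)=f(y)-\|h\|$. Every $y^*\in\partial f(y)$ therefore satisfies $\langle y^*-x^*,h\rangle\ge\|h\|$, whence $\|y^*-x^*\|\ge1$.
\end{proof}

We turn to the main example. With $\mathbb N=\{1,2,\dots\}$, let
$$\gamma:\mathbb R\to c_0,\qquad\gamma(s):=\big(n^{-2}\cos ns\big)_{n\in\mathbb N}.$$
This curve is $1$-Lipschitz and $\|\gamma(s)\|_\infty\le1$. Up to sign, its derivative is the classical Lipschitz curve in $c_0$ without points of differentiability. We shall force every curve in the domain of a subdifferential to lift pieces of $\gamma$ through a quotient map. The Radon-Nikod\'ym property rules out lifts of finite turn.

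Let $X$ be separable and let $Q:X\to c_0(\mathbb N\times\mathbb N)$ be a bounded linear surjection. Write $Q_kx\in c_0$ for the $k$th row of $Qx$. By the open mapping theorem, there is $M>0$ such that every vector of norm one has a preimage of norm at most $M$. Take a countable subset of the unit ball of $X^*$ which separates the points of $X$, and list it as $(\phi_k)_{k\in\mathbb N}$ with each element repeated infinitely often. Define
\begin{equation}\label{f}
\begin{split}
f_k(x)&:=\big\|Q_kx-2^{-k}\gamma(\phi_k(x))\big\|_\infty+2^{-k-1}\phi_k(x)^2,\\
f(x)&:=\sum_{k=1}^\infty kf_k(x).
\end{split}
\end{equation}

\begin{lemma}\label{valley}
The function $f:X\to[0,+\infty]$ is convex and lower semicontinuous, and $D(\partial f)$ is dense in $X$. Every $x\in D(\partial f)$ satisfies
\begin{equation}\label{con}
Q_kx=2^{-k}\gamma(\phi_k(x))
\end{equation}
for all sufficiently large $k$.
\end{lemma}

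\begin{proof}
The functions $s\mapsto\frac12s^2\mp n^{-2}\cos ns$ are convex. Since
$$f_k(x)=\sup_{n,\pm}\Big[\pm(Q_kx)_n+2^{-k}\Big(\tfrac12\phi_k(x)^2\mp n^{-2}\cos(n\phi_k(x))\Big)\Big],$$
each $f_k$ is convex. It is also continuous and nonnegative, so $f$ is convex and lower semicontinuous. If $Qx$ has finite support, then $f(x)<\infty$. Such points $x$ are dense because $Q$ is open. By \cite{BR}, $D(\partial f)$ is dense too.

Let $x^*\in\partial f(x)$, and suppose that $d:=Q_kx-2^{-k}\gamma(\phi_k(x))\ne0$ for some $k$. Choose $h\in X$ with
$$\|h\|\le M,\qquad Q_kh=d/\|d\|_\infty,\qquad Q_jh=0\ \text{ for }j\ne k .$$
Let $0<\theta<\min\{\|d\|_\infty,1/M\}$. Passing from $x$ to $x-\theta h$ changes each $\phi_j(x)$ by at most $\theta M\le1$. Consequently,
\begin{align*}
f_j(x-\theta h)&\le f_j(x)+2^{-j}\theta M(\|x\|+2)\qquad(j\ne k),\\
f_k(x-\theta h)&\le f_k(x)-\theta+2^{-k}\theta M(\|x\|+2).
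\end{align*}
Since $\sum_jj2^{-j}=2$, the subgradient inequality gives
$$-\theta M\|x^*\|\le f(x-\theta h)-f(x)\le-k\theta+2\theta M(\|x\|+2).$$
Thus \eqref{con} can fail only when $k\le M(\|x^*\|+2\|x\|+4)$.
\end{proof}

\begin{theorem}\label{neg}
Let $X$ be a separable Banach space which has the Radon-Nikod\'ym property and a quotient isomorphic to $c_0$, for instance $X=\ell^1$. There is a proper lower semicontinuous convex function $f$ on $X$ with the following properties.
\begin{itemize}
\item[(a)] $D(\partial f)$ is dense in $X$.
\item[(b)] If $u$ is any curve of the form \eqref{curve} with $V_1(\pi)<\infty$, then $\pi(t)=0$ for almost every $t$ such that $u(t)\in D(\partial f)$.
\end{itemize}
In particular, $D(\partial f)$ meets every arc of finite turn in a set of length zero.
\end{theorem}

\begin{proof}
Take $f$ from \eqref{f}. Lemma \ref{valley} gives (a). To prove (b), fix $k$ and put
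$$s:=\phi_k\circ u,\qquad\rho:=\phi_k\circ\pi,\qquad T:=\{t\in(a,b):Q_ku(t)=2^{-k}\gamma(s(t))\}.$$
We claim that $\rho=0$ almost everywhere on $T$.

Let $T'$ be the set of nonisolated points of $T$ at which $\pi$ is differentiable, and let $T''$ be the set of nonisolated points of $T'$. A subset of $\mathbb R$ has only countably many isolated points, and $\pi$ is differentiable almost everywhere by the Radon-Nikod\'ym property. So $T\setminus T''$ is a null set.

On $T$ we have $2^k(Q_ku(t))_n=n^{-2}\cos(ns(t))$ for every $n$. At points of $T'$ we have $u'=\pi$ and $s'=\rho$. Differentiation along $T$ therefore gives
$$2^k(Q_k\pi(t))_n=-n^{-1}\sin(ns(t))\,\rho(t),\qquad t\in T' .$$
A second differentiation, along $T'$, gives
$$2^k(Q_k\pi'(t))_n=-\cos(ns(t))\,\rho(t)^2-n^{-1}\sin(ns(t))\,\rho'(t),\qquad t\in T'' .$$
The left side tends to $0$ as $n\to\infty$, because $Q_k\pi'(t)\in c_0$. Hence $\cos(ns(t))\rho(t)^2\to0$. The identity $\cos2\beta=2\cos^2\beta-1$ shows that $\cos(ns(t))$ does not tend to $0$. Thus $\rho(t)=0$ on $T''$, which proves the claim.

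Now discard the union over $k$ of the exceptional null sets. If $t\in(a,b)$ remains and $u(t)\in D(\partial f)$, then Lemma \ref{valley} and the claim give $\phi_k(\pi(t))=0$ for all large $k$. Every tail of $(\phi_k)$ separates points, so $\pi(t)=0$. This is (b). The last assertion follows because an arc of finite turn is Lipschitz and its tangent never vanishes.
\end{proof}

\begin{corollary}\label{sharp}
Suppose that a Banach space $X$ has a closed subspace satisfying the assumptions of Theorem \ref{neg}, for instance an isomorphic copy of $\ell^1$. Let $1\le p<\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] Formula \eqref{new1} holds on $D(A)$ for every $A$ of type (D) whose domain is not a singleton and every $E$ containing no arc of finite $p$-turn.
\item[(ii)] $p>1$.
\end{itemize}
The same equivalence holds with \eqref{faceE} or \eqref{new2}, for all $v\ne0$, in place of \eqref{new1}.
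\end{corollary}

\begin{proof}
For $p>1$ use Proposition \ref{face} and Theorem \ref{pos}. Let $p=1$, and let $Y$ be the subspace. Take $f$ on $Y$ from Theorem \ref{neg} and extend it by $+\infty$ to $X$. By the Hahn-Banach theorem, the extension does not change the domain of the subdifferential. Put $A:=\partial f$ and $E:=D(A)$. Then $A$ is of type (D) and $E$ is dense in $Y$.

An arc of finite turn in $X$ which lies in $Y$ is an arc of finite turn in $Y$, as we see by replacing $\pi$ with the right derivative (the left one at $b$). Hence $E$ contains no such arc.

For every $x\in D(A)$, the right sides of \eqref{faceE} and \eqref{new1} are empty, and that of \eqref{new2} is $+\infty$. On the other hand, $Ax\ne\varnothing$, and $\sigma_{Ax}(y-x)<\infty$ for $y\in D(A)\setminus\{x\}$. In particular $Ax\ne X^*$, so some face $A(x;v)$ is nonempty by Phelps' theorem. All three statements therefore fail.
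\end{proof}

Since $A$ has no values outside $E$ in this proof, the failure is not repaired by allowing weak$^*$ limits or taking closures. The next corollary shows that the geometric assumptions made in \cite{TNH} for \eqref{old1} do not repair it either.

\begin{corollary}
There is a space $X$ satisfying the assumptions of Theorem \ref{neg} whose dual is locally uniformly convex. In particular, $X^*$ is strictly convex and has the w$^*$-Kadec-Klee property.
\end{corollary}

\begin{proof}
By a theorem of Lindenstrauss \cite{Li}, there is a separable Banach space $Z$ such that $Z^{**}/Z$ is isomorphic to $c_0$. Then $X:=Z^{**}$ has $c_0$ as a quotient. It is a separable dual space, so it has the Radon-Nikod\'ym property, and $Z^*$ is separable. The space $X^*=Z^{***}$ is isomorphic to $Z^*\oplus\ell^1$, and hence is separable too. A space with separable dual has an equivalent norm whose dual norm is locally uniformly convex \cite[Section II.2]{DGZ}. For the last assertion see \cite[Lemma 3.4]{TNH}.
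\end{proof}

\begin{remark}\rm
By Proposition \ref{join}, any two points of the set $D(\partial f)$ in Theorem \ref{neg} are joined within it by an arc of finite $p$-turn for all $p>1$. So the range $p>1$ in that proposition is also optimal.

Property (b) cannot occur in a Hilbert space unless the domain is a singleton. There, for $x_0,x_1\in D(A)$, the problem $u''\in Au$, $u(0)=x_0$, $u(1)=x_1$ has a solution in $W^{2,2}$ \cite[Chapter V]{Ba}. Its derivative has bounded variation, and $u(t)\in D(A)$ for almost every $t$. \hfill$\Diamond$
\end{remark}

\begin{thebibliography}{99}
\bibitem{AC} P. Albano, P. Cannarsa, Structural properties of singularities of semiconcave functions, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 28 (1999), 719--740.
\bibitem{Ba} V. Barbu, Nonlinear Semigroups and Differential Equations in Banach Spaces, Noordhoff, 1976.
\bibitem{BY} J. M. Borwein, L. Yao, Structure theory for maximally monotone operators with points of continuity, J. Optim. Theory Appl. 157 (2013), 1--24.
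\bibitem{BR} A. Br{\o}ndsted, R. T. Rockafellar, On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965), 605--611.
\bibitem{DB} C. A. De Bernardi, Higher connectedness properties of support points and functionals of convex sets, Canad. J. Math. 65 (2013), 1236--1254.
\bibitem{DV} C. A. De Bernardi, L. Vesel\'y, On support points and support functionals of convex sets, Israel J. Math. 171 (2009), 15--27.
\bibitem{DGZ} R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, 1993.
\bibitem{DU} J. Diestel, J. J. Uhl, Vector Measures, Amer. Math. Soc., 1977.
\bibitem{Go} J.-P. Gossez, Op\'erateurs monotones non lin\'eaires dans les espaces de Banach non r\'eflexifs, J. Math. Anal. Appl. 34 (1971), 371--395.
\bibitem{HN} A. Hantoute, B. T. Nguyen, Boundary of maximal monotone operators values, Appl. Math. Optim. 82 (2020), 225--243.
\bibitem{Li} J. Lindenstrauss, On James's paper ``Separable conjugate spaces'', Israel J. Math. 9 (1971), 279--284.
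\bibitem{MS} M. Marques Alves, B. F. Svaiter, On Gossez type (D) maximal monotone operators, J. Convex Anal. 17 (2010), 1077--1088.
\bibitem{Mi} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341--346.
\bibitem{NK} B. T. Nguyen, P. D. Khanh, Faces and support functions for the values of maximal monotone operators, arXiv:1911.04892.
\bibitem{Ph1} R. R. Phelps, Weak$^*$ support points of convex sets in $E^*$, Israel J. Math. 2 (1964), 177--182.
\bibitem{Ph2} R. R. Phelps, Lectures on maximal monotone operators, Extracta Math. 12 (1997), 193--230.
\bibitem{Ro} R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
\bibitem{Si} S. Simons, Quasidense monotone multifunctions, arXiv:1612.02500.
\bibitem{TNH} N. B. Tran, T. N. Nguyen, H. M. Hien, Representation formulas for maximal monotone operators of type (D) in Banach spaces whose dual spaces are strictly convex, arXiv:2401.00293.
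\bibitem{VZ} L. Vesel\'y, L. Zaj\'{\i}\v{c}ek, Delta-convex mappings between Banach spaces and applications, Dissertationes Math. 289 (1989).
\bibitem{Za1} L. Zaj\'{\i}\v{c}ek, On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29 (1979), 340--348.
\bibitem{Za2} L. Zaj\'{\i}\v{c}ek, A note on propagation of singularities of semiconcave functions of two variables, arXiv:1002.2911.
\end{thebibliography}
\end{document}
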